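# Approximate Bayesian Computation with Additive Summary Statistics: a Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian Computation estimates a posterior distribution from $n$ simulated pairs of parameters and summary statistics. With $d$ summary statistics, Blum (2010) found a mean square error of order $n^{-4/(d+5)}$ for the posterior density of one coordinate, with or without regression adjustment. We determine the optimal rate when the summary is a sum of $N\ge2$ unobserved increments. These may be independent, or linked by a hidden Markov state with a square-integrable transition density.

We assume that the increments have densities with some Sobolev smoothness $\beta>0$, that the model has $\alpha>p/2$ derivatives in its parameter $\Theta\in[0,1]^p$, and that the marginal density of the observed summary is bounded below. The minimax mean square error is then of order
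$$n^{-2\alpha/(2\alpha+1)}+n^{-(1-\nu)},\qquad \nu=\frac{2d}{N(d+4\beta)},$$
up to a factor $\log^2n$ when the two exponents coincide. For $\alpha=2$, ten increments give the rate $n^{-4/5}$ in every fixed dimension, as if the simulations were exact posterior draws. Nine do not suffice when $d$ is large. The rate is attained by learning the acceptance kernel in the Fourier domain. For posterior expectations of bounded functions, the minimax rate over sequential designs is $n^{-(1-\nu)}$, with no smoothness in the parameter. The constants and the cost of post-processing still depend on $d$.

## 1. Introduction

Consider a model with parameter $\Theta$ and prior $\pi$ that can be simulated, but whose likelihood cannot be computed. Approximate Bayesian Computation (ABC) reduces the data to a vector $\mathbf s_{obs}\in\mathbb R^d$ of summary statistics and targets the *partial posterior distribution*
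$$g(\Theta|\mathbf s_{obs})=\frac{p(\mathbf s_{obs}|\Theta)\,\pi(\Theta)}{p(\mathbf s_{obs})}.\tag{1}$$
Its usual input is a *reference table* of independent pairs $(\Theta_i,\mathbf s_i)$, $i=1,\dots,n$, drawn from the prior and the model. Simulations close to $\mathbf s_{obs}$ are retained and possibly adjusted by regression (Beaumont, Zhang and Balding 2002).

Blum (2010) studied these procedures as nonparametric estimators of the posterior density of one coordinate $\theta$ of $\Theta$. For general twice differentiable models, rejection, linear adjustment and quadratic adjustment all have a mean square error (MSE) of order $n^{-4/(d+5)}$. He cautioned that such rates may be too pessimistic, and noted that the dimension leaves the rate when the regression of $\theta$ on $\mathbf s$ is linear and homoscedastic. This raises the question of whether a nonparametric property of the simulator can have the same effect.

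Later analyses of rejection and nearest-neighbor ABC also give exponents that tend to zero with $d$ (Fearnhead and Prangle 2012; Barber, Voss and Webster 2015; Biau, Cérou and Guyader 2015). More favorable results hold when the amount of data tends to infinity and the summary becomes Gaussian (Li and Fearnhead 2018). They also hold when a low-dimensional sufficient or nearly sufficient statistic can be learned (Li and Tang 2026).

Here we use a different feature. Summary statistics are often totals or averages over loci, individuals or periods of time. We assume that $\mathbf s$ is a sum of a fixed number $N$ of unobserved increments with densities, which are independent or Markov dependent. Under the regularity conditions of Appendix A, we find the minimax rate. Its exponent stays bounded away from zero as $d$ grows if and only if $N\ge3$, and it does not involve $d$ when $N\ge4\alpha+2$. This does not follow from the extra smoothness of a sum, since averages with a fixed kernel still suffer from the dimension. To our knowledge, these rates are new.

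Several ingredients come from earlier work.

- A convolution has few large Fourier coefficients. This is the basis of Bogolyubov's argument in additive combinatorics (Tao and Vu 2006, Chapter 4). Diakonikolas, Kane and Stewart (2016) used Fourier sparsity to learn sums of integer variables in total variation.
- Barron (1993) obtained dimension-free $L^2$ approximation rates from a Fourier condition.
- Duval and Kappus (2019) thresholded the empirical characteristic function.
- The closest minimax theory is that of linear functionals of sparse Gaussian means (Cai and Low 2004; Collier, Comminges and Tsybakov 2017). We adapt its lower bound based on a random support.

The root-$n$ estimators of convolution densities of Frees (1994) and Giné and Mason (2007) address a different problem. They require independent summands that are observed individually.

Section 2 introduces the model and the estimator. Section 3 presents the main theorem, Section 4 treats sequential designs, and Section 5 gives examples. The hypotheses and proofs are in the Appendix.

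## 2. Parameter inference with additive summary statistics

### 2.1 The model

The simulator runs through $N$ stages and carries a hidden state in a probability space $(\mathcal X,\lambda)$. At stage $k$, starting from the state $x$, it draws an increment $Y_k\in\mathbb R^d$ and a new state from
$$f_k(y,x,x'|\Theta)\,dy\,\lambda(dx').$$
It returns only
$$\mathbf s=Y_1+\dots+Y_N.\tag{2}$$
The state space and the densities $f_k$ are unknown. No smoothness in the states is required. When $\mathcal X$ is a single point, the increments are independent given $\Theta$.

The independent case shows why (2) helps. By Plancherel's identity, the characteristic function of a square-integrable density exceeds $\varepsilon$ in modulus on a set of volume $O(\varepsilon^{-2})$. A product of $N$ such functions therefore exceeds the noise level $n^{-1/2}$ on a set of volume $O(n^{1/N})$, whatever the dimension. This set need not resemble a ball, so it has to be learned.

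### 2.2 A learned acceptance kernel

We take $n$ even, write $e(x)=\exp(2\pi ix)$ for the usual character, and set $\log_+=\max(\log,0)$. For a bounded real weight $V=V(\Theta)$, Fourier inversion gives
$$I[V]:=E[V\,p(\mathbf s_{obs}|\Theta)]=\int\phi_V(t)\,dt,\qquad \phi_V(t)=E[V\,e(t\cdot(\mathbf s-\mathbf s_{obs}))].$$
The first half of the table selects a set of frequencies:
$$\hat\phi(t)=\frac2n\sum_{i\le n/2}V_i\,e(t\cdot(\mathbf s_i-\mathbf s_{obs})),\qquad \hat\Omega=\Big\{t:\ |\hat\phi(t)|\ge\frac{A}{\sqrt m}\log_+\frac{|t|}R\Big\}.\tag{3}$$
Here $A$ is a constant, $m$ is an effective sample size, and $R\ge1$. All frequencies with $|t|\le R$ are kept, and higher ones are kept if they stand out from the noise.

The set $\hat\Omega$ is bounded and symmetric, so it defines a real kernel. We apply this kernel to the second half of the table:
$$\hat K(\mathbf u)=\int_{\hat\Omega}e(t\cdot\mathbf u)\,dt,\qquad \hat I[V,m,R]=\frac2n\sum_{i>n/2}V_i\,\hat K(\mathbf s_i-\mathbf s_{obs}).\tag{4}$$

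### 2.3 The estimator of the posterior density

Let $\theta$ be the first coordinate of $\Theta$, and fix $\theta_0\in(0,1)$. With $\tilde K$ a univariate kernel of order $\alpha$, put
$$\tilde K_j(\theta)=2^j\tilde K(2^j(\theta-\theta_0)),\qquad W_0=\tilde K_0,\qquad W_j=\tilde K_j-\tilde K_{j-1}\quad(j\ge1).$$
Let $j_n$ be the largest integer such that $2^{j_n(2\alpha+1)}\le n$. For a tuning exponent $\mu>0$, set $R_j=(n2^{-j(2\alpha+1)})^{\mu/d}$. Our estimator is
$$\hat g(\theta_0|\mathbf s_{obs})=\frac{\sum_{j=0}^{j_n}\hat I[W_j,\;n2^{-j},\;R_j]}{\max\{\hat I[1,n,R_0],\;1/H\}},\tag{5}$$
where $1/H$ is the assumed lower bound on $p(\mathbf s_{obs})$.

If every term used the same acceptance kernel, the numerator would telescope to that of smooth rejection. In (5), each scale in $\theta$ has its own kernel.

## 3. Minimax risk in ABC

### 3.1 Main theorem

Fix integers $d,p\ge1$, $N\ge2$ and $\alpha>p/2$, and real numbers $\beta>0$ and $H\ge1$. Let $\mathcal M$ be the class of priors and simulators that satisfy (A1)–(A3) of Appendix A. Define
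$$\nu=\frac{2d}{N(d+4\beta)},\qquad r_n=n^{-2\alpha/(2\alpha+1)}+n^{-(1-\nu)}.\tag{6}$$
Positive constants $c$ and $C$ may depend on all fixed quantities, including $d$. They do not depend on $n$ or on the model within the class.

**Theorem 1.** *Assume that $\tilde K$ satisfies (A4), and that $A$ exceeds a constant depending only on $d$, $H$ and $\tilde K$.*

*(i) With $\mu=\nu$,*
$$\sup_{\mathcal M}E\big[\{\hat g(\theta_0|\mathbf s_{obs})-g(\theta_0|\mathbf s_{obs})\}^2\big]\le\begin{cases}C\,r_n&\text{if }\nu\ne1/(2\alpha+1),\\ C\,r_n\log^2n&\text{if }\nu=1/(2\alpha+1).\end{cases}$$

*(ii) If $H$ exceeds a constant depending on $(d,p,N,\alpha,\beta)$, then for large $n$ every estimator based on the table has maximal MSE at least $c\,r_n$ over $\mathcal M$. This holds even if the prior is known to be uniform and the increments are independent and identically distributed given $\Theta$.*

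*(iii) If $N\ge4\alpha+2$, every fixed $\mu\in(0,1/(2\alpha+1))$ gives maximal MSE at most $Cn^{-2\alpha/(2\alpha+1)}$. The estimator then uses neither $N$ nor $\beta$.*

**Remark 1. Curse of dimensionality.** For $N=2$, the exponent $1-\nu=4\beta/(d+4\beta)$ tends to zero with $d$. For $N\ge3$, we have $1-\nu>1-2/N\ge1/3$. Three increments therefore guarantee an MSE of order at most $n^{-1/3}$ for every fixed $d$, however small $\beta$ is.

**Remark 2. The rate of exact posterior draws.** The term $n^{-2\alpha/(2\alpha+1)}$ is the classical rate for estimating a univariate density from $n$ direct observations (Tsybakov 2009). It is the minimax rate of ABC for all $d$ and $\beta$ if and only if $N\ge4\alpha+2$. For $\alpha=2$ and $p\le3$, ten increments replace $n^{-4/(d+5)}$ by $n^{-4/5}$. With nine, the rate is slower as soon as $d>36\beta$.

**Remark 3. Where the dimension remains.** The constants can be exponential in $d$. Moreover, the theorem counts simulations and not arithmetic operations. One may restrict (3) to $|t|\le n^{1/(2\beta)}$, which by Lemma 1 adds a bias $O(1/n)$, but this region still has volume of order $n^{d/(2\beta)}$.

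### 3.2 Comparison with fixed kernels

The next result shows that a fixed kernel cannot exploit (2) in the same way. It also shows that some restriction on the dependence between increments is needed.

**Proposition 1.** *Let $H$ be large enough and put $\rho_n=n^{-2\beta N/(2\beta N+d)}$.*

*(a) For any nonrandom function $W$, possibly depending on $n$, the average $n^{-1}\sum_iW(\Theta_i,\mathbf s_i)$ has maximal MSE at least $c\rho_n$ over $\mathcal M$ as an estimator of the joint density $g(\theta_0|\mathbf s_{obs})\,p(\mathbf s_{obs})$.*

*(b) Enlarge $\mathcal M$ by allowing finite mixtures of its simulators, so that all increments may share one unrecorded latent variable. Then every estimator of $g(\theta_0|\mathbf s_{obs})$ has maximal MSE at least $c\rho_n$.*

Part (a) covers the numerator of smooth rejection for kernels of any order and any fixed bandwidth matrix. Table 1 compares the exponents.

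**Table 1.** Exponent $\gamma$ of the MSE $n^{-\gamma}$ for $\alpha=\beta=2$ and $d=100$.

| | $N=2$ | $N=3$ | $N=5$ | $N=10$ |
|---|---|---|---|---|
| Rate of Blum (2010) | 0.038 | 0.038 | 0.038 | 0.038 |
| Fixed-kernel averages, at best | 0.074 | 0.107 | 0.167 | 0.286 |
| Minimax rate, attained by (5) | 0.074 | 0.383 | 0.630 | 0.800 |

## 4. Choosing the simulations

A *sequential procedure* calls the simulator at most $n$ times. It chooses each parameter value using the earlier results and observes only the summary statistics. This includes Markov chain and sequential Monte Carlo versions of ABC run on a fixed budget.

Repeating simulations at the same parameter value removes the need for smoothness in $\Theta$. We use the multilevel method of Giles (2008). Let $\hat p_\ell(\Theta)$ be the estimate (4) computed from $2^\ell$ simulations at $\Theta$, with $V=1$, $m=2^\ell$ and $R=2^{\ell\nu/d}$. Set $\hat p_0=0$.

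For $\ell=1,\dots,L$, draw $n_\ell=\lceil2^{(L-\ell)(1-\nu/2)}\rceil$ independent values $\Theta_{\ell i}$ from the prior, where $L$ is the largest integer with $\sum_\ell n_\ell2^\ell\le n$. At each value, compute $\hat p_\ell$, and compute $\hat p_{\ell-1}$ from half of the same simulations. For a function $\psi$, put
$$\hat J_\psi=\sum_{\ell=1}^L\frac1{n_\ell}\sum_{i=1}^{n_\ell}\psi(\Theta_{\ell i})\{\hat p_\ell(\Theta_{\ell i})-\hat p_{\ell-1}(\Theta_{\ell i})\},\qquad\hat\psi=\frac{\hat J_\psi}{\max(\hat J_1,1/H)}.\tag{7}$$

**Theorem 2.** *Fix a prior on an arbitrary measurable space, and a function $\psi$ with $|\psi|\le1$. Uniformly over simulators satisfying (A1) and (A2),*
$$E\big[(\hat\psi-E[\psi(\Theta)|\mathbf s_{obs}])^2\big]\le Cn^{-(1-\nu)}.$$
*If $\psi$ is not almost surely constant and $H$ is large enough, then for large $n$ every sequential procedure has maximal MSE at least $cn^{-(1-\nu)}$ over this class.*

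**Remark 4. Effect of design.** The proof shows that the lower bound $cn^{-(1-\nu)}$ in Theorem 1 also holds for sequential procedures. When $\nu>1/(2\alpha+1)$, no design improves on the rate obtained from the ordinary reference table.

## 5. Examples

Call a family of densities in $y$ *regular* if it meets two conditions:

- It vanishes outside a cube of fixed size that does not depend on $\Theta$.
- On this cube, the density and its $\Theta$-derivatives up to order $\alpha+1$ are continuous, uniformly bounded, and uniformly Hölder in $y$ with some exponent $\kappa>0$.

A translation by $h$ changes each of these functions by $O(|h|^{\min(\kappa,1/2)})$ in $L^2$. The conditions on $f_k$ in (A2) and (A3) then hold for every $\beta<\min(\kappa,1/2)$, even with jumps at the boundary of the cube. Below, we assume that the prior satisfies (A3) and that $p(\mathbf s_{obs})>0$.

### 5.1 Example 1: Unlinked loci

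Suppose that $d$ continuous statistics with a regular joint density are computed at each of $N$ independent loci and then added. Theorem 1 applies with $\mathcal X$ a single point, and the loci may have different distributions. If a known one-to-one transformation of the sum is reported, it should be inverted before using (5). This leaves the posterior unchanged.

### 5.2 Example 2: Hidden Markov models

Let a hidden chain have transition densities $q_k(x,x'|\Theta)$ with respect to $\lambda$, with bounded continuous $\Theta$-derivatives of orders $0,\dots,\alpha+1$. Let $Y_k$ have an emission density $h_k(y|x',\Theta)$ that is regular uniformly in $x'$. Then $f_k=q_kh_k$ satisfies the hypotheses. The state may be a complicated object, such as a local genealogy, and its dimension does not enter the exponent.

### 5.3 Example 3: Time averages of a Markov chain

Let $Z_1,\dots,Z_{2N}$ be a Markov chain in $[0,1]^d$, and let $\mathbf s=\sum_iZ_i$. Suppose that the transition densities $q_i$ are regular in both state variables, with $q_1$ the initial density. Take $Z_{2k}$ as the state, $\lambda$ uniform, and $Y_k=Z_{2k-1}+Z_{2k}$. Then
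$$f_k(y,x,x'|\Theta)=q_{2k-1}(x,y-x'|\Theta)\,q_{2k}(y-x',x'|\Theta)$$
satisfies the hypotheses. For $\alpha=2$ and $p\le3$, twenty time steps give the rate $n^{-4/5}$.

## 6. Conclusion

We obtained minimax rates for ABC when the summary is a sum of unobserved increments satisfying the hypotheses below. Three increments keep the exponent away from zero in all dimensions, and $4\alpha+2$ increments give the rate of direct posterior sampling. No Gaussian approximation or reduction of dimension is involved.

The results concern the partial posterior and summaries that have a density. The lower bounds concern procedures that observe only the summary. We leave open the logarithmic factor at $\nu=1/(2\alpha+1)$, and the efficient computation of the kernel when $d$ is large.

## Appendix A. Hypotheses

Let $\mathcal Ff(t)=\int e(t\cdot y)f(y)\,dy$. For a function $f(y,x,x')$, with the transform taken in $y$, define
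$$\|f\|_\beta^2=\iint\Big\{\Big(\int|f(y,x,x')|\,dy\Big)^2+\int(1+|t|)^{2\beta}|\mathcal Ff(t,x,x')|^2dt\Big\}\lambda(dx)\lambda(dx').$$

**A1)** The summary is generated as in Section 2.1, with $N\ge2$ and jointly measurable $f_k$. The space $\mathcal X$ is standard Borel, and $\lambda$ does not depend on $\Theta$. The initial state has law $\lambda$, and $f_1$ is free to ignore it.

**A2)** For all $k$ and $\Theta$, $\|f_k(\cdot|\Theta)\|_\beta\le H$. By Lemma 1, $p(\cdot|\Theta)$ then has a continuous version. This version satisfies $p(\mathbf s|\Theta)\le H$ and $p(\mathbf s_{obs})\ge1/H$.

**A3)** The parameter lies in $[0,1]^p$, and $\alpha>p/2$ is an integer. The prior density and the maps $\Theta\mapsto f_k(\cdot|\Theta)$ are $\alpha$ times continuously differentiable on the cube, the latter for the norm $\|\cdot\|_\beta$. Their partial derivatives of orders $0,\dots,\alpha$ are bounded by $H$, in absolute value and in norm respectively.

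**A4)** The kernel $\tilde K$ is bounded and supported in $[-\eta,\eta]$, where $\eta=\min(\theta_0,1-\theta_0)$. It integrates to one, and its moments of orders $1,\dots,\alpha-1$ vanish.

## Appendix B. Proof of the upper bounds

Translating $Y_1$ does not change the norms, so we take $\mathbf s_{obs}=0$ in all proofs. We write $\phi(t|\Theta)=E[e(t\cdot\mathbf s)|\Theta]$, and $\|\xi\|_{P}=(E|\xi|^2)^{1/2}$ for a random variable $\xi$.

The first lemma gives the Fourier sparsity. Averaging over $\Theta$ could destroy it, since $L^{2/N}$ balls are not convex for $N>2$. The condition $\alpha>p/2$ is used to prevent this.

**Lemma 1.** *(a) Under (A1) and the norm bound in (A2), for every $\Theta$,*
$$\int(1+|t|)^{2\beta}|\phi(t|\Theta)|^{2/N}dt\le H^2.$$

*(b) Under (A1)–(A4), for every $j\ge0$,*
$$\int(1+|t|)^{2\beta}|\phi_{W_j}(t)|^{2/N}dt\le C(2^{-j\alpha})^{2/N},\qquad\int(1+|t|)^{2\beta}|\phi_{W_j}(t)|\,dt\le C2^{-j\alpha}.\tag{8}$$
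*The bounds for $j=0$ also hold for the weight $V=1$.*

**Proof.** Let $F_k(t,\Theta)$ be the function $(x,x')\mapsto\mathcal Ff_k(t,x,x'|\Theta)$. We view it as an element of $L^2(\lambda\otimes\lambda)$, with norm $\|\cdot\|$. These are the kernels of the Fourier transfer operators of Nagaev (1957). Conditioning on the states gives
$$\phi(t|\Theta)=\Lambda(F_1,\dots,F_N):=\int\prod_{k=1}^NF_k(x_{k-1},x_k)\,\lambda(dx_0)\cdots\lambda(dx_N).$$
The factors with odd $k$ involve disjoint variables, and so do those with even $k$. The Cauchy–Schwarz inequality between these two groups yields
$$|\Lambda(F_1,\dots,F_N)|\le\prod_k\|F_k\|.\tag{9}$$
Since $\int(1+|t|)^{2\beta}\|F_k\|^2dt\le H^2$, Hölder's inequality proves (a). As $|\phi|\le1$ and $2/N\le1$, the function $\phi(\cdot|\Theta)$ is integrable.

For (b), absorb the prior density into $F_1$, which multiplies the bounds in (A3) by a constant. Then $\Phi(t,\Theta):=\pi(\Theta)\phi(t|\Theta)$ equals $\Lambda(F_1,\dots,F_N)$, and $\phi_V(t)=\int V\,\Phi(t,\Theta)\,d\Theta$.

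Let $T_0=[0,1]$, and let $T_j=[\theta_0-2^{1-j}\eta,\ \theta_0+2^{1-j}\eta]$ for $j\ge1$. Write $\operatorname{av}$ for the average over $Q_j=T_j\times[0,1]^{p-1}$, and set
$$G_k(t)^2=\sum_{|\gamma|\le\alpha}\operatorname{av}\|\partial_\Theta^\gamma F_k(t,\cdot)\|^2.$$
The two parts of the norm $\|\cdot\|_\beta$ give, uniformly in $j$,
$$G_k(t)\le C,\qquad\int(1+|t|)^{2\beta}G_k(t)^2dt\le C.\tag{10}$$

We use the Sobolev embedding $W^{b,2}([0,1]^p)\subset L^q$, valid for $2\le q\le\infty$ when $1/2-1/q<b/p$ (Adams and Fournier 2003, Theorem 4.12). It extends to Hilbert-valued functions by expansion in an orthonormal basis and Minkowski's inequality. For $0\le l<\alpha$, it applies with $b=\alpha-l$ and $q=2\alpha/l$, because $p<2\alpha$.

Apply it to $\partial_\theta^lF_k$ composed with the affine map from the unit cube onto $Q_j$. The slopes of this map are at most one, so composition does not increase derivatives. Hence, uniformly in $j$,
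$$\big(\operatorname{av}\|\partial_\theta^lF_k(t,\cdot)\|^{2\alpha/l}\big)^{l/(2\alpha)}\le CG_k(t),\qquad0\le l\le\alpha.\tag{11}$$
For $l=0$ the left side means the supremum over $Q_j$, and for $l=\alpha$ the bound is immediate.

Expand $\partial_\theta^\alpha\Phi$ by the Leibniz rule. In each term, the orders $l_k$ of differentiation satisfy $\sum_kl_k/(2\alpha)=1/2$. By (9), (11) and Hölder's inequality,
$$\operatorname{av}|\partial_\theta^\alpha\Phi(t,\cdot)|\le C\prod_kG_k(t).$$

For $j\ge1$, the function $W_j$ is supported in $T_j$, has bounded $L^1$ norm, and is orthogonal to polynomials of degree less than $\alpha$. Taylor's formula therefore gives $|\int W_jh|\le C|T_j|^{\alpha-1}\int_{T_j}|h^{(\alpha)}|$ for $h\in C^\alpha$. Integrating over the other coordinates, we obtain
$$|\phi_{W_j}(t)|\le C2^{-j\alpha}\prod_kG_k(t).$$
For $j=0$ and for $V=1$, this inequality follows from (9) and the case $l=0$ of (11).

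The first bound in (8) now follows from (10) and Hölder's inequality. For the second, bound $G_3,\dots,G_N$ by constants and apply the Cauchy–Schwarz inequality to $G_1G_2$. ∎

The second lemma bounds the error of a learned kernel.

**Lemma 2.** *Let $m,R,B\ge1$ and $M,B'>0$. Suppose that, for all $h\ge0$,*
$$|V|\le\frac{Bn}m,\qquad E[V^2]\le\frac{Bn}m,\qquad E[V^2h(\mathbf s)]\le\frac{Bn}m\int h,\tag{12}$$
*and that $\int(1+|t|)^{2\beta}|\phi_V|^{2/N}dt\le B'M^{2/N}$. If $A\ge24B(d+1)$, then*
$$\Big\|\hat I[V,m,R]-\int\phi_V\Big\|_P\le\frac C{\sqrt m}\big\{R^{d/2}+(mM^2)^{1/N}R^{-2\beta}\big\},$$
*where $C$ depends only on $A,B,B',d,\beta,N$.*

**Proof.** Write $\phi=\phi_V$, $\tau(t)=Am^{-1/2}\log_+(|t|/R)$ and $D=(mM^2)^{1/N}R^{-2\beta}$. The function $\phi$ is bounded and belongs to $L^{2/N}$, so it is integrable.

Given the first half of the simulations, $\hat I$ has mean $\int_{\hat\Omega}\phi$. By (12) and Plancherel's identity, its conditional variance is at most $2B|\hat\Omega|/m$, where $|\hat\Omega|$ denotes volume. Therefore
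$$\Big\|\hat I-\int\phi\Big\|_P^2\le\frac{2B}mE|\hat\Omega|+\Big\|\int_{\hat\Omega^c}|\phi|\Big\|_P^2.\tag{13}$$

*The selected frequencies.* Bernstein's inequality, applied to the real and imaginary parts, gives
$$P\big(|\hat\phi(t)-\phi(t)|\ge xm^{-1/2}\big)\le4\exp\{-x/(12B)\},\qquad x\ge1.$$
For $|t|>3R$ we have $\tau(t)/2\ge m^{-1/2}$. If such a $t$ belongs to $\hat\Omega$, then either $|\phi(t)|\ge m^{-1/2}$ or $|\hat\phi(t)-\phi(t)|\ge\tau(t)/2$. Thus
$$P(t\in\hat\Omega)\le m^{1/N}|\phi(t)|^{2/N}+4(|t|/R)^{-d-1}.$$
Integrating, and adding the volume of the ball of radius $3R$, we find $E|\hat\Omega|\le C(R^d+D)$.

*The omitted frequencies.* These satisfy $|t|>R$. If $|\phi(t)|>2\tau(t)$, then $t\notin\hat\Omega$ implies $|\hat\phi(t)-\phi(t)|\ge|\phi(t)|/2$. By Chebyshev's inequality, this has probability at most $8B/(m|\phi(t)|^2)$. In all cases, therefore,
$$|\phi(t)|\,P(t\notin\hat\Omega)^{1/2}\le\min\big\{|\phi(t)|,\ Cm^{-1/2}(1+\log(|t|/R))\big\}.$$
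We use $\min(a,b)\le a^{2/N}b^{1-2/N}$, and $1+\log x\le Cx^{2\beta}$ for $x\ge1$. Minkowski's integral inequality gives
$$\Big\|\int_{\hat\Omega^c}|\phi|\Big\|_P\le Cm^{1/N-1/2}\int_{|t|>R}(|t|/R)^{2\beta}|\phi(t)|^{2/N}dt\le Cm^{-1/2}D.$$
Insert both bounds in (13) and use $D\le1+D^2\le R^d+D^2$. ∎

When $mM^2\ge1$ and $R=(mM^2)^{\mu/d}$, the bound of Lemma 2 becomes
$$Cm^{-1/2}(mM^2)^{\bar\mu/2},\qquad\bar\mu=\max\Big\{\mu,\ \frac2N-\frac{4\beta\mu}d\Big\}.\tag{14}$$
For $\mu=\nu$, both terms in the maximum equal $\nu$.

**Proof of Theorem 1 (i) and (iii).** Let $J(\theta)=g(\theta|0)\,p(0)$. By (9) and (A3), the map $\Theta\mapsto\Phi(\cdot,\Theta)$ is continuous into $L^1(dt)$, so $J$ is continuous. Since $I[W_j]=\int W_jJ$, the sum $\sum_{j\ge0}I[W_j]$ telescopes to $J(\theta_0)$. By (8),
$$\sum_{j>j_n}|I[W_j]|\le Cn^{-\alpha/(2\alpha+1)}.$$

For $j\le j_n$, take $V=W_j$, $m=n2^{-j}$ and $M=2^{-j\alpha}$, so that $mM^2\ge1$. Condition (12) holds with $B$ depending only on $H$ and $\tilde K$, because the prior density and $p(\mathbf s|\Theta)$ are at most $H$. Lemma 1 and (14) show that the numerator $\hat J$ of (5) satisfies
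$$\|\hat J-J(\theta_0)\|_P\le Cn^{-\alpha/(2\alpha+1)}+Cn^{-(1-\bar\mu)/2}\sum_{j=0}^{j_n}2^{j\{1-\bar\mu(2\alpha+1)\}/2}.$$
The last term is:

- $O(n^{-\alpha/(2\alpha+1)})$ if $\bar\mu<1/(2\alpha+1)$;
- $O(n^{-(1-\bar\mu)/2})$ if $\bar\mu>1/(2\alpha+1)$;
- $O(n^{-\alpha/(2\alpha+1)}\log n)$ if $\bar\mu=1/(2\alpha+1)$.

Likewise, $\hat Z=\hat I[1,n,R_0]$ satisfies $\|\hat Z-p(0)\|_P\le Cn^{-(1-\bar\mu)/2}$. Since $p(0)\ge1/H$ and $g\le H^3$,
$$|\hat g-g|\le H|\hat J-J(\theta_0)|+H^4|\hat Z-p(0)|.\tag{15}$$
Taking $\mu=\nu$ proves (i). Under the conditions of (iii), both terms that define $\bar\mu$ are strictly less than $1/(2\alpha+1)$, which proves (iii). ∎

**Proof of the upper bound in Theorem 2.** At a fixed $\Theta$, apply Lemma 1(a) and (14) with $V=M=1$ and $m=2^\ell$. Uniformly in $\Theta$,
$$\|\hat p_\ell(\Theta)-p(0|\Theta)\|_P^2\le C2^{-\ell(1-\nu)}.$$
This also holds for $\ell=0$, because $p(0|\Theta)\le H$.

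The expectations in (7) telescope, so the squared bias of $\hat J_\psi$ for $I[\psi]$ is at most $C2^{-L(1-\nu)}$. Its variance is at most
$$C\sum_{\ell=1}^L\frac{2^{-\ell(1-\nu)}}{n_\ell}\le C2^{-L(1-\nu)}\sum_{\ell=1}^L2^{-(L-\ell)\nu/2}\le C2^{-L(1-\nu)}.$$
For every $L$, the cost $\sum_\ell n_\ell2^\ell$ is at most $C2^L$, so maximality of $L$ gives $2^L\ge cn$. The same bounds hold for $\hat J_1$, and the ratio is handled as in (15). ∎

## Appendix C. Proof of the lower bounds

We use Le Cam's bound in the following form (Tsybakov 2009, Chapter 2). Suppose that the target equals $g_0$ under one model and $g_1$ under every model of a finite family. If the law of the data under the first model is within total variation $1/2$ of a mixture over the family, then every estimator has maximal MSE at least $(g_1-g_0)^2/8$. It suffices that the $\chi^2$ divergence be at most one.

In the constructions, the increments are independent and identically distributed. Let $w$ be the product of Fejér densities with $\mathcal Fw(t)=\prod_{i=1}^d(1-2|t_i|)_+$, and let $w_N$ be its $N$-fold convolution. Then $w$ is bounded and $w_N(0)>0$.

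**Lemma 3.** *For a trigonometric polynomial $U(y)=\sum_{k\in\mathbb Z^d}b_ke(k\cdot y)$,*
$$\int wU=\int w_NU=b_0,\qquad(wU)^{*N}(\mathbf s)=w_N(\mathbf s)\sum_kb_k^Ne(k\cdot\mathbf s),$$
$$\|wU\|_\beta^2\le\sup|U|^2+C\sum_k(1+|k|)^{2\beta}|b_k|^2.$$

**Proof.** We have $\mathcal F(wU)(t)=\sum_kb_k\,\mathcal Fw(t+k)$, and at each $t$ at most one term is nonzero. The same holds with $w_N$ in place of $w$. The three assertions follow by evaluating at zero, taking the $N$th power, and integrating the weighted square. ∎

### C.1 The term $n^{-(1-\nu)}$ in Theorems 1 and 2

*Construction.* Put
$$a=(4n)^{-1/(2N)},\qquad r=\lfloor a^{-2/(d+4\beta)}\rfloor,\qquad K=r^d.$$
Divide the $K^2$ frequencies in $\{1,\dots,r^2\}^d$ into $K$ groups of size $K$. Form a random set $\Sigma$ by choosing one frequency uniformly and independently from each group. For $N$th roots of unity $\zeta_k$, define
$$u_\Sigma(y)=2a\sum_{k\in\Sigma}\operatorname{Re}\{\zeta_ke(k\cdot y)\},\qquad v_\Sigma(\mathbf s)=2a^N\sum_{k\in\Sigma}\operatorname{Re}e(k\cdot\mathbf s).$$
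The phases keep the density of an increment bounded, and they disappear in the sum of $N$ increments.

For large $n$ and every $\Sigma$, the phases can be chosen so that $|u_\Sigma|\le1$. To see this, draw them independently and uniformly. They have mean zero, and $Ka^2\le r^{-4\beta}$, so Hoeffding's inequality gives
$$P(|u_\Sigma(y)|>1/2)\le2\exp(-r^{4\beta}/32).$$
The function $u_\Sigma$ is periodic and has Lipschitz constant at most $Cr^{d+2}$. A union bound over a grid of size polynomial in $r$ proves the claim. Fix such phases.

Let $\omega(\Theta)\in[0,1]$, and give each increment the density $w\{1+\omega(\Theta)u_\Sigma\}$. By Lemma 3 and $Ka^2r^{4\beta}\le1$, we have $\|wu_\Sigma\|_\beta\le C$ and
$$p(\mathbf s|\Theta)=w_N(\mathbf s)\{1+\omega(\Theta)^Nv_\Sigma(\mathbf s)\}.\tag{16}$$
This density is at most $2\sup w$, and it is at least $w_N(0)$ at zero. Thus (A1) and (A2) hold for large $H$. With a uniform prior and a fixed smooth $\omega$, so does (A3). In the null model, the increments have density $w$.

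*Distance between the laws.* Let $P_0$ and $P_\Sigma$ have densities $w_N$ and $w_N(1+v_\Sigma)$. For an independent copy $\Sigma'$ of $\Sigma$, Lemma 3 gives $\int w_Nv_\Sigma v_{\Sigma'}=2a^{2N}|\Sigma\cap\Sigma'|$. The overlap is binomial with parameters $K$ and $1/K$, and $2na^{2N}=1/2$. Hence
$$1+\chi^2\big(E_\Sigma P_\Sigma^{\otimes n},P_0^{\otimes n}\big)=E\big(1+2a^{2N}|\Sigma\cap\Sigma'|\big)^n\le\exp\{\exp(1/2)-1\}<2.$$

By (16), a call at $\Theta$ returns a draw from $(1-\omega^N)P_0+\omega^NP_\Sigma$. Any sequential run can therefore be generated from a supply of $n$ draws from $P_\Sigma$. At each call, use the next draw with probability $\omega(\Theta)^N$, and otherwise draw from $P_0$. The same rule applied to a supply from $P_0$ generates the run under the null model. The two laws of the run are thus within total variation $1/2$.

*Distance between the targets.* Put $\Delta=v_\Sigma(0)=2Ka^N$, which is of order $n^{-(1-\nu)/2}$. Under the null model, the posterior is the prior. Under every alternative, its density with respect to the prior is
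$$\frac{1+\Delta\,\omega(\Theta)^N}{1+\Delta\,E_\pi[\omega^N]}.\tag{17}$$
For Theorem 1, take the uniform prior and $\omega=1-(\theta-\theta_0)^2$. Since $E_\pi[\omega^N]<1$, the posterior density at $\theta_0$ changes by at least $c\Delta$.

For Theorem 2, take $\omega^N=(2+\psi)/3$. The posterior mean of $\psi$ changes by at least $\Delta\operatorname{Var}_\pi(\psi)/\{3(1+\Delta)\}$. In both cases, Le Cam's bound gives $cn^{-(1-\nu)}$. ∎

### C.2 The term $n^{-2\alpha/(2\alpha+1)}$ in Theorem 1

Take the uniform prior and $\delta=n^{-1/(2\alpha+1)}$. Let $b$ be a smooth, compactly supported function with $0\le b\le1$ and $b(0)=1$. Give each increment the density $w(y)\{1+2a(\theta)\operatorname{Re}e(y_1)\}$, where either
$$a(\theta)=\tfrac14\qquad\text{or}\qquad a(\theta)=\tfrac14+c_0\delta^\alpha b\big((\theta-\theta_0)/\delta\big),$$
with $0<c_0\le1/4$. Both models belong to $\mathcal M$ for large $H$.

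By Lemma 3, $p(\mathbf s|\Theta)=w_N(\mathbf s)\{1+2a(\theta)^N\operatorname{Re}e(s_1)\}$, which is at least $w_N(\mathbf s)/2$. The $\chi^2$ divergence for one pair $(\Theta,\mathbf s)$ is at most $Cc_0^2\delta^{2\alpha+1}=Cc_0^2/n$. For small $c_0$, the divergence for the whole table is at most one.

The posterior density is proportional to $1+2a(\theta)^N$. This function changes by at least $c\delta^\alpha$ at $\theta_0$, while its integral changes by $O(\delta^{\alpha+1})$. Le Cam's bound gives $c\delta^{2\alpha}$. Together with C.1, this proves Theorem 1(ii). ∎

### C.3 Proof of Proposition 1

Take the uniform prior, $r=\lceil n^{1/(2\beta N+d)}\rceil$ and $a=r^{-\beta}/2$. For $k\in\{1,\dots,r\}^d$, let model $k$ have increments with density $w(y)\{1+2a\,\omega(\Theta)\operatorname{Re}e(k\cdot y)\}$. For fixed smooth $\omega$ with values in $[0,1]$, these models belong to $\mathcal M$ when $H$ is large.

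By Lemma 3, the average of their likelihoods is $w_N(1+\omega^N\bar v)$, where
$$\bar v(\mathbf s)=2a^Nr^{-d}\sum_k\operatorname{Re}e(k\cdot\mathbf s),\qquad\bar v(0)=2a^N,\qquad\int w_N\bar v^2=2a^{2N}r^{-d}\le\frac1{8n}.$$

(a) Take $\omega=1$, and let $\varepsilon^2<\infty$ be the maximal MSE. The bias under each model is at most $\varepsilon$, and under the null model $\operatorname{Var}_0(W)\le n\varepsilon^2$. Each alternative changes the target by $2a^Nw_N(0)$. Averaging over $k$ gives
$$2a^Nw_N(0)\le2\varepsilon+|\operatorname{Cov}_0(W,\bar v)|\le3\varepsilon.$$
Hence $\varepsilon^2\ge c\rho_n$.

(b) Take $\omega=1-(\theta-\theta_0)^2$, and let each simulation begin by drawing $k$ uniformly. The $\chi^2$ divergence of the table from the null table is at most $(1+1/(8n))^n-1<1$. The posterior is given by (17) with $\Delta=2a^N$, so Le Cam's bound gives $c\rho_n$. ∎

## References

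Adams, R. A., and Fournier, J. J. F. (2003), *Sobolev Spaces*, 2nd ed., Academic Press.

Barber, S., Voss, J., and Webster, M. (2015), "The rate of convergence for approximate Bayesian computation," *Electronic Journal of Statistics*, 9, 80–105.

Barron, A. R. (1993), "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, 39, 930–945.

Beaumont, M. A., Zhang, W., and Balding, D. J. (2002), "Approximate Bayesian computation in population genetics," *Genetics*, 162, 2025–2035.

Biau, G., Cérou, F., and Guyader, A. (2015), "New insights into approximate Bayesian computation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 51, 376–403.

Blum, M. G. B. (2010), "Approximate Bayesian computation: a nonparametric perspective," *Journal of the American Statistical Association*, 105, 1178–1187; arXiv:0904.0635.

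Cai, T. T., and Low, M. G. (2004), "Minimax estimation of linear functionals over nonconvex parameter spaces," *Annals of Statistics*, 32, 552–576.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017), "Minimax estimation of linear and quadratic functionals on sparsity classes," *Annals of Statistics*, 45, 923–958.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2016), "Optimal learning via the Fourier transform for sums of independent integer random variables," *Proceedings of the Conference on Learning Theory*.

Duval, C., and Kappus, J. (2019), "Adaptive procedure for Fourier estimators: application to deconvolution and decompounding," *Electronic Journal of Statistics*, 13.

Fearnhead, P., and Prangle, D. (2012), "Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation," *Journal of the Royal Statistical Society, Series B*, 74, 419–474.

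Frees, E. W. (1994), "Estimating densities of functions of observations," *Journal of the American Statistical Association*, 89, 517–525.

Giles, M. B. (2008), "Multilevel Monte Carlo path simulation," *Operations Research*, 56, 607–617.

Giné, E., and Mason, D. M. (2007), "On local U-statistic processes and the estimation of densities of functions of several sample variables," *Annals of Statistics*, 35, 1105–1145.

Li, R., and Tang, R. (2026), "Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees," arXiv:2610.13031.

Li, W., and Fearnhead, P. (2018), "Convergence of regression-adjusted approximate Bayesian computation," *Biometrika*, 105, 301–318.

Nagaev, S. V. (1957), "Some limit theorems for stationary Markov chains," *Theory of Probability and Its Applications*, 2, 378–406.

Tao, T., and Vu, V. (2006), *Additive Combinatorics*, Cambridge University Press.

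Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.
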